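# Detection of Sparse Mixtures with Individual-Level Differential Privacy: The Exact Boundary and a Conditional Computational Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In genomics and related fields, the $n$ scores screened for a sparse signal are averages over the same $m$ individuals, so each individual affects every score. We study sparse Gaussian mixtures in this setting under $(\epsilon,\delta)$-differential privacy for individuals. We assume independent standard normal noise, $m$ polynomial in $n$, and $m(\epsilon+\delta)$ growing polynomially. The answer is governed by $t=1/((\epsilon+\delta)\sqrt m)$. When $\max(t,1)=n^{\gamma+o(1)}$, the exact detection boundary is the Ingster–Donoho–Jin curve scaled by $1-2\gamma$ in both coordinates. When $t=o(\sqrt{\log n})$, an adaptive private higher criticism test attains the classical boundary in polynomial time. When $t/\log^2n\to\infty$, the bipartite planted clique conjecture implies that no polynomial-time private test has vanishing error anywhere in the classical sparse phase plane. Under the same conjecture, we determine the exponent of the signal strength that polynomial-time tests need.**

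## I. Introduction

A genetic association study asks whether a few of $n$ features carry a signal. It has one score per feature, and all scores are computed from the same $m$ participants. Such summaries can reveal who took part [1]. Differential privacy [2] should therefore protect a participant, who has a small influence on all $n$ scores at once.

Without privacy, Ingster [3] and Donoho and Jin [4] found the detection boundary for sparse Gaussian mixtures, and Cai and Wu [5] treated general mixtures. Higher criticism attains the Gaussian boundary adaptively, in nearly linear time. Zhang [6] constructed a private higher criticism test and asked for the precise boundary in terms of the model and privacy parameters. The unit protected in [6] is one score. We answer the corresponding question when the unit is one participant, and we ask whether the boundary can still be reached efficiently.

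Private testing of a dense Gaussian mean was studied in [7], [8]. The closest work is by Hung [9], who finds private rates for sparse regression and sparse sub-Gaussian mean testing, and gives polynomial-time tests when $\epsilon\gtrsim m^{-1/2}$. Those results cover broader models than ours, but hold up to polylogarithmic factors, whereas the detection boundary concerns a leading constant. On the computational side, [10], [11] give evidence that a few outliers can hide a sparse mean from efficient algorithms. Georgiev and Hopkins [12] used the robustness of private algorithms to transfer such bounds to private estimation; see also [13].

We make three contributions. First, we find the exact private detection boundary and an adaptive, exponential-time test that attains it. Second, we attain the classical boundary in polynomial time whenever $(\epsilon+\delta)\sqrt{m\log n}\to\infty$, even if $m$ is an arbitrarily small power of $n$. This is the main technical step. Third, assuming the bipartite planted clique conjecture, we show that efficient detection fails throughout the classical phase plane once $(\epsilon+\delta)\sqrt m\log^2n\to0$, and we identify the signal exponent that restores it. On part of the parameter range, the ordinary planted clique conjecture suffices. Thus, under the bipartite conjecture, a polylogarithmic change in the privacy budget leaves the detectable region unchanged but makes all of it computationally inaccessible.

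Several tools come from earlier work. The statistical lower bound is a transportation argument, as in [9], [14]. Distance to a set of typical databases is a standard private score, and semidefinite relaxations of it were developed in [15]. Theorem 4 combines that idea with the second-moment method of robust sparse estimation [16]. Theorem 3 follows the route of [11], [12], and its exponent agrees with the robust estimation bound of [11]. Our reduction uses a Ramanujan graph in place of their designs and needs no leaked partition of the planted set.

Section II gives the model. Section III presents the boundary, Section IV the efficient test, and Section V the computational limits. Section VI concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Sparse Mixtures from Individual Records

We observe an $m\times n$ matrix $Y$ with entries

$$Y_{ij}=\theta_j/\sqrt m+\xi_{ij},\qquad \xi_{ij}\overset{i.i.d.}{\sim}N(0,1).$$

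Row $Y_i$ belongs to individual $i$. Under $\mathcal H_0$, $\theta=0$. Under $\mathcal H_1$, $\theta=\mu\mathbf 1_J$, where $\mu>0$ and $J$ contains each index independently with probability $\lambda=n^{-\beta}$, for a fixed $1/2<\beta<1$. The scores $X=m^{-1/2}\sum_iY_i$ are sufficient. Under $\mathcal H_1$ they are i.i.d. from $(1-\lambda)N(0,1)+\lambda N(\mu,1)$.

The *risk* of a test is the sum of its two error probabilities. For $\mu=\sqrt{2r\log n}$ with $r>0$ fixed, the non-private boundary [3], [4] is $r=\rho^*(\beta)$, where

$$\rho^*(\beta)=\begin{cases}\beta-\frac12,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

A test is *adaptive* if it uses neither $\beta$ nor $\mu$.

### B. Differentially Private Tests

Two databases are neighbors if they differ in at most one row. A test $T$ is $(\epsilon,\delta)$-DP if $\mathbf P(T(y)=c)\le e^\epsilon\mathbf P(T(y')=c)+\delta$ for $c\in\{0,1\}$ and all neighbors $y,y'$. We let $\epsilon,\delta\in[0,1]$ depend on $n$, and put

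$$\nu=\epsilon+\delta>0,\qquad t=\frac1{\nu\sqrt m},\qquad\bar t=\max(t,1).$$

**Throughout the paper** we assume

$$m=n^{a+o(1)},\qquad \bar t=n^{\gamma+o(1)},\qquad 0\le\gamma<a/2,\tag{1}$$

for fixed $a$ and $\gamma$. The inequality says that $m\nu$ grows polynomially. We write "whp" for "with probability tending to one", and $C$ for constants that do not depend on $n$. The *sensitivity* of a statistic is its largest change between neighbors.

**Lemma 1.** *(i) The rejection probability $\phi$ of an $(\epsilon,\delta)$-DP test has sensitivity at most $\nu$.*

*(ii) Let $D$ have sensitivity at most 1, and let $k\nu\to\infty$. Suppose that $D\le k/4$ whp under $\mathcal H_0$ and $D\ge k$ whp under $\mathcal H_1$. Then any deterministic approximation $\hat D$ with $|\hat D-D|\le1$ yields an $(\epsilon,\delta)$-DP test with vanishing risk.*

*Proof.* For neighbors, $\phi(y')\ge e^{-\epsilon}(\phi(y)-\delta)\ge\phi(y)-\nu$, which gives (i). For (ii), note that $\hat D$ has sensitivity at most 3. If $\epsilon\ge\delta$, add Laplace noise of scale $3/\epsilon$. Otherwise add uniform noise on a centered interval of length $3/\delta$. These mechanisms are $(\epsilon,0)$-DP and $(0,\delta)$-DP respectively, and the noise is $o_P(k)$. Reject when the result exceeds $k/2$. □

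### C. Computational Assumptions

Only Theorem 3 and its consequences use the following conjectures, stated in [11, Sec. 2].

- **PC.** For $K=o(\sqrt N)$, no randomized polynomial-time algorithm distinguishes, with vanishing risk, $G(N,1/2)$ from the same graph with a uniformly planted $K$-clique.
- **BPC.** Let $N_1,N_2$ be polynomially related and $K_i=o(\sqrt{N_i})$. No such algorithm distinguishes an $N_1\times N_2$ matrix of fair bits from one with a uniformly planted $K_1\times K_2$ block of ones.

Both are understood along any growing sequence of sizes, with the parameters supplied to the algorithm. As is customary for these reductions, algorithms may use real arithmetic and sample standard continuous distributions.

## III. The Exact Boundary for Differentially Private Tests

Put $b=1-2\gamma$ and define

$$\rho_\gamma(\beta)=\begin{cases}\beta-b/2,&\beta\le3b/4,\\(\sqrt b-\sqrt{b-\beta})^2,&3b/4<\beta<b,\\ \infty,&\beta>b.\end{cases}$$

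Thus $\rho_\gamma(\beta)=b\,\rho^*(\beta/b)$ for $\beta<b$.

**Theorem 1.** *Assume (1). There is an adaptive $(\epsilon,\delta)$-DP test $T_1$ for which the following hold.*

*(i) Let $\mu=\sqrt{2r\log n}$ and $\beta\ne b$. If $r>\rho_\gamma(\beta)$, the risk of $T_1$ tends to 0. If $r<\rho_\gamma(\beta)$, every $(\epsilon,\delta)$-DP test has risk at least $1-o(1)$.*

*(ii) Let $\mu=n^\alpha$ with $\alpha>0$. The same two conclusions hold for $\alpha>\gamma-(1-\beta)/2$ and $\alpha<\gamma-(1-\beta)/2$, respectively.*

Our tests scan the thresholds $\mathcal T=\{1,\dots,\lceil\sqrt{2\log n}\rceil\}$. The next lemma identifies a useful one.

**Lemma 2.** *If $r>\rho_\gamma(\beta)$ and $q=\min(4r,b)$, then*

$$E:=1-\beta-(\sqrt q-\sqrt r)_+^2>\gamma+(1-q)/2\ge2\gamma .$$

*Proof.* The second inequality is $q\le b$. The first is equivalent to $\beta+(\sqrt q-\sqrt r)_+^2<(b+q)/2$. If $4r\le b$, this reads $r>\beta-b/2$, which holds because $\rho^*(x)\ge x-1/2$. If $4r>b$, it reads $\sqrt r>\sqrt b-\sqrt{b-\beta}$. This is the hypothesis when $\beta>3b/4$, and otherwise it follows from $\sqrt r>\sqrt b/2$. □

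## IV. A Polynomial-Time Private Higher Criticism Test

In this section $t=o(\sqrt{\log n})$. The test measures how many rows must be changed before a smoothed higher criticism statistic, together with certain moments of the rows, looks null. We compute a semidefinite relaxation of this number.

Let $L$ be the smallest even integer greater than $4/a$, and set

$$B=\big\lfloor(\sqrt{\log n}/\bar t)^{1/3}\big\rfloor,\quad \eta=B/\sqrt m,\quad k=\lceil B/\nu\rceil,\quad w=1+2k\eta .$$

Then $B\to\infty$, $k\nu\to\infty$ and $w=o(\sqrt{\log n})$. Let $\psi$ round to the nearest point of $B^{-1}\mathbb Z\cap[-B,B]$. Put $Z_{ij}=\psi(Y_{ij})/\sqrt m$ and $x_j=\sum_iZ_{ij}$, so that $|Z_{ij}|\le\eta$. Let $Z^\circ$ be an independent reference column with the null distribution, and let $x^\circ$ be its sum.

Fix a piecewise polynomial function $h_0:\mathbb R\to[0,1]$ of class $C^{L+1}$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\tau\in\mathcal T$, define

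$$h(x)=h_0(x-\tau),\qquad W(x)=\mathbf 1\{x\ge\tau-w\},$$

$$\mathcal G=\{h,h',\dots,h^{(L)},W\},\qquad \sigma_\tau=(\log n)^2\sqrt{1+n\mathbf EW(x^\circ)} .$$

Let $\mathcal P_l$ be the polynomial functions of degree at most $l$ in $v\in\{0,1\}^m$. For a tuple $I$, write $v_I=\prod_{i\in I}v_i$, with multiplicities, and likewise for other vectors. For an integer $u\ge1$, a *$u$-certificate* is a family of linear functionals $\Lambda,\Lambda_{j,s}$ on $\mathcal P_L$, indexed by $j\in[n]$ and $s\in(B\sqrt m)^{-1}\mathbb Z$, such that:

- **(C1)** $\Lambda(1)=1$, $\sum_s\Lambda_{j,s}=\Lambda$ for each $j$, and $\Lambda_{j,s}(f^2)\ge0$ for all $f\in\mathcal P_{L/2}$.
- **(C2)** $\Lambda_{j,s}=0$ unless $|s-x_j|\le2u\eta$.
- **(C3)** $\sum_{I\in[m]^l}|\Lambda(v_I)|\le u^l$ for $1\le l\le L$.

Informally, $v$ marks the changed rows, and $\Lambda_{j,s}$ is expectation restricted to the event that the new sum of column $j$ is $s$. The contributions to that sum of the retained rows and of all replacement rows together are

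$$\zeta^{j,s}_i=(1-v_i)Z_{ij}\quad(i\in[m]),\qquad\zeta^{j,s}_0=s-\sum_{i=1}^m\zeta^{j,s}_i .$$

Define $\zeta^\circ$ in the same way from $(Z^\circ,x^\circ)$. For $g\in\mathcal G$ and a tuple $I$ from $\{0,\dots,m\}$ of length $0\le|I|\le L$, put

$$M_{g,I}=\sum_{j,s}g(s)\Lambda_{j,s}(\zeta_I^{j,s})-n\,\mathbf E\big[g(x^\circ)\Lambda(\zeta^\circ_I)\big].$$

For $g=h$ and empty $I$, this is a smoothed version of the numerator of higher criticism. With $z(I)$ the number of zeros in $I$, define

$$V_{\tau,u}(Y)=\min_{u\text{-certificates}}\ \max_{g,I}\frac{|M_{g,I}|}{u^{z(I)}\eta^{|I|}},$$

$$D_2(Y)=\max_{\tau\in\mathcal T}\min\Big\{k,\ \min_{1\le u\le k}\Big(u+\frac{kV_{\tau,u}(Y)}{8\sigma_\tau}\Big)\Big\}.$$

**Lemma 3.** *For all neighbors $Y,Y'$, we have $V_{\tau,u+1}(Y')\le V_{\tau,u}(Y)$. Hence $V_{\tau,u}$ is nonincreasing in $u$, and $D_2$ has sensitivity at most 1. Moreover, $D_2$ can be computed to within 1 in time polynomial in $mn$.*

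*Proof.* Suppose the databases agree outside row $i$. Given a $u$-certificate for $Y$, set $\Lambda'_{j,s}(f)=\Lambda_{j,s}(f|_{v_i=1})$, and similarly for $\Lambda'$. Substitution preserves squares and does not increase degree, so (C1) holds. Each column sum moves by at most $2\eta$, which gives (C2) for $u+1$. The new sum in (C3) is at most $\sum_{l'}\binom l{l'}u^{l'}=(u+1)^l$.

After substitution, the quantities $\zeta'_i$ and $\zeta'_0$ built from $Y'$ become $0$ and $\zeta_0+\zeta_i$. All other coordinates are unchanged. The same holds for the reference column. Thus $M'_{g,I}=0$ if $i\in I$. Otherwise $M'_{g,I}$ is the sum of $M_{g,I'}$ over all ways to replace some zeros of $I$ by $i$. For an optimal certificate, this gives $|M'_{g,I}|\le V_{\tau,u}(Y)(u+1)^{z(I)}\eta^{|I|}$, proving the first claim.

Each $V_{\tau,u}$ is a semidefinite program of size $(mn)^{O(1)}$, since $m^L\le n^{4+o(1)}m^2$. Its reference expectations are computed by convolution on a lattice. The feasible set is bounded by (C1). For a strictly feasible point, let $\Lambda$ be expectation under independent Bernoulli$(m^{-L-2})$ variables, and split it equally among the permitted values of $s$. This point has an inverse-polynomial margin in every inequality. The ellipsoid method [17] therefore gives the required accuracy in polynomial time. □

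Let $T_2$ be the test obtained from $D_2$ by Lemma 1.

**Theorem 2.** *Assume (1) and $(\epsilon+\delta)\sqrt{m\log n}\to\infty$. The test $T_2$ is adaptive, $(\epsilon,\delta)$-DP and polynomial-time. Its risk tends to 0 whenever $\mu=\sqrt{2r\log n}$ with $r>\rho^*(\beta)$.*

## V. Computational Limits under Stronger Privacy

**Theorem 3.** *Assume (1). No polynomial-time $(\epsilon,\delta)$-DP test has vanishing risk, even with $\beta$ and $\mu$ known, in either of the following cases.*

*(i) BPC holds, $\mu\ge1$, and $\mu^2\log n=o(t)$.*

*(ii) PC holds, and $\mu=n^{\alpha+o(1)}$ with $0\le2\alpha<\gamma-|1-\beta-a/2|$.*

In particular, (i) covers $\mu=\sqrt{2r\log n}$ for every $r$ once $t/\log^2n\to\infty$.

For a matching test, put $k=\lceil\log n/\nu\rceil$, $A=\sqrt m\log n$ and $\tilde Y_i=(1,Y_i)^\top$. Let $D_3(Y)$ be the minimum of $\sum_iu_i$ over $u\in[0,1]^m$ and positive semidefinite matrices $S$, indexed by $0,\dots,n$, subject to

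$$S_{00}=\sum_iu_i,\qquad\Big\|\sum_i(1-u_i)\tilde Y_i\tilde Y_i^\top+S-mI_{n+1}\Big\|_{\max}\le A.\tag{2}$$

Here $\|\cdot\|_{\max}$ is the largest absolute entry. Let $T_3$ be the test obtained from $D_3$ by Lemma 1.

**Theorem 4.** *Assume (1). The test $T_3$ is adaptive, $(\epsilon,\delta)$-DP and polynomial-time. Its risk tends to 0 if*

$$\mu^2\ge\big(\bar t+\bar t^{\,2}/(n\lambda)\big)\log^5n .$$

For $\gamma>0$, Theorems 1, 3 and 4 give the following critical signal strengths. Powers of $n$ are sharp in the exponent.

| Sparsity | All private tests | Polynomial-time private tests, under BPC |
|---|---|---|
| $\beta<1-2\gamma$ | $\sqrt{2\rho_\gamma(\beta)\log n}$ | $n^{\gamma/2}$ |
| $1-2\gamma<\beta<1-\gamma$ | $n^{\gamma-(1-\beta)/2}$ | $n^{\gamma/2}$ |
| $\beta\ge1-\gamma$ | $n^{\gamma-(1-\beta)/2}$ | $n^{\gamma-(1-\beta)/2}$ |

When $a=2(1-\beta)$, PC suffices for the last column.

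Theorems 2 and 3 leave open the range of $t$ between $\sqrt{\log n}$ and $\log^2n$. The following unconditional result bears on it.

**Proposition 1.** *Assume (1), $\mu^2=O(\log n)$, and $1\le d_n=o(t^2)$. There is a law $Q$ for $Y$ such that:*

*(i) the rejection probabilities of any $(\epsilon,\delta)$-DP test under $Q$ and $\mathcal H_1$ differ by $o(1)$;*

*(ii) uniformly over polynomials $f(Y)$ of degree at most $d_n$, $|\mathbf E_Qf-\mathbf E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.*

Thus, if $t/\sqrt{\log n}\to\infty$, a successful private test must solve a problem on which all polynomials of degree $O(\log n)$ fail. This is evidence, in the sense of [18], that the condition of Theorem 2 has the right order. It is not a proof of hardness.

## VI. Conclusion

For sparse Gaussian mixtures built from individual records, under (1), privacy rescales the classical detection boundary. That boundary is attainable in polynomial time when $t=o(\sqrt{\log n})$. Under BPC, efficient detection in the classical phase plane fails once $t/\log^2n\to\infty$, although the statistical boundary moves only for polynomially large $t$.

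It remains to close the logarithmic window by a reduction and to allow correlated or unknown noise. The program in Section IV is also large, and we have not tested it numerically. A fast test with the same guarantee would be useful.

## Appendix

### Proof of Theorem 1

*Lower bounds.* Let $\mathcal K$ be the Kullback–Leibler divergence of $\mathcal H_1$ from $\mathcal H_0$. The rows are independent under $\mathcal H_0$. Lemma 1(i) and the bounded differences inequality therefore give $\log\mathbf E_0e^{z(\phi-\mathbf E_0\phi)}\le z^2m\nu^2/8$. By the variational formula for divergence,

$$\mathbf E_1\phi-\mathbf E_0\phi\le\inf_{z>0}\big(\mathcal K/z+zm\nu^2/8\big)=\sqrt{\mathcal K/2}\,/\,t .$$

Together with Pinsker's inequality, this shows that the risk is at least $1-\sqrt{\mathcal K/2}/\bar t$. Convexity gives $\mathcal K\le n\lambda\mu^2/2$, which proves the lower bound in (ii).

For (i), let $\ell=e^{\mu\xi-\mu^2/2}$ with $\xi\sim N(0,1)$. For fixed $p\in(1,2]$ and all $x\ge-1$, we have $(1+x)\log(1+x)-x\le C|x|^p$. By sufficiency of $X$,

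$$\mathcal K\le Cn\lambda^p\,\mathbf E|\ell-1|^p\le2Cn^{1-\beta p+rp(p-1)} .$$

The exponent is less than $2\gamma$ exactly when $r<b/p-(b-\beta)/(p-1)$. Take $p=2$ if $\beta\le3b/4$, take $1-1/p=\sqrt{1-\beta/b}$ if $3b/4<\beta<b$, and take $p$ close to 1 if $\beta>b$. These choices cover all $r<\rho_\gamma(\beta)$.

*Upper bounds.* Put $g_\tau(x)=\min\{1,(x-\tau)_+\}$ and $e_\tau=\mathbf Eg_\tau(\xi)^2$. Applying functions coordinatewise, define the 1-Lipschitz function

$$F(x)=\max\Big\{\|(x-2\sqrt{\log n})_+\|_2,\ \max_{\tau\in\mathcal T}\big(\|g_\tau(x)\|_2-\sqrt{ne_\tau}\big)\Big\}.$$

Let $k=\lceil\log n/\nu\rceil=o(m)$. For $R\subset[m]$ of size $k$, let $U_R=(m-k)^{-1/2}\sum_{i\notin R}Y_i$. Under either hypothesis,

$$U_R=\sqrt{1-k/m}\,X+\sqrt{k/m}\,G_R,$$

where $G_R$ is standard normal and independent of $(X,\theta)$. Given $X$, all the $F(U_R)$ have the same mean. Gaussian concentration and a union bound show that, except with probability $2m^{-k}$,

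$$\max_{R,R'}|F(U_R)-F(U_{R'})|\le\Delta:=4k\sqrt{(\log m)/m}\le n^{\gamma+o(1)}.\tag{3}$$

Let $D_1(Y)$ be the least number of rows that must be changed to make $F(U_R)\le\log n+\Delta$ for all $R$. The zero database satisfies this condition, and $D_1$ has sensitivity at most 1.

If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then

$$\mathbf E(\sqrt\Sigma-\sqrt{\mathbf E\Sigma})^2\le\mathrm{Var}(\Sigma)/\mathbf E\Sigma\le1.\tag{4}$$

Fix $R_0$. Under $\mathcal H_0$, the first term of $F(U_{R_0})$ is zero whp. By (4) and Chebyshev's inequality, the second exceeds $\log n$ with probability at most $|\mathcal T|/\log^2n$. Hence $D_1=0$ whp by (3).

Under $\mathcal H_1$, the coordinates of $U_{R_0}$ follow the mixture with signal $(1-o(1))\mu$. In case (i), take $q,E$ from Lemma 2 and $\tau=\lceil\sqrt{2q\log n}\rceil$. Gaussian tail estimates give

$$ne_\tau=n^{1-q+o(1)},\qquad\mathbf E_1\|g_\tau(U_{R_0})\|_2^2-ne_\tau=n^{E+o(1)}.$$

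By (4), whp $F(U_{R_0})\ge n^{c-o(1)}$, where $c=\min\{E-(1-q)/2,\,E/2\}>\gamma$. In case (ii), the first term of $F$ gives the same bound with $c=\alpha+(1-\beta)/2>\gamma$.

By (3), whp every $F(U_R)$ exceeds $\log n+\Delta$. Changing $k$ rows leaves some $U_R$ unchanged, so $D_1>k$. Lemma 1(ii) now gives $T_1$. □

### Proof of Theorem 2

Privacy and running time follow from Lemmas 1 and 3. It remains to bound $D_2$. Set $J=\emptyset$ under $\mathcal H_0$.

*Step 1: the null columns.* Every $g\in\mathcal G$ satisfies $|g|\le CW$. Given $J$, Bernstein's inequality shows that

$$\Big|\sum_{j\notin J}\Big(g(x_j)\prod_{i\in I}Z_{ij}-\mathbf E[g(x^\circ)Z^\circ_I]\Big)\Big|\le\sigma_\tau\eta^{|I|}\tag{5}$$

fails with probability at most $2\exp(-\log^2n/C)$. Hence whp (5) holds for all $\tau$, all $g$, and all tuples $I$ from $[m]$ of length at most $L$.

Under $\mathcal H_0$, let $\Lambda$ be evaluation at $v=0$ and let $\Lambda_{j,s}=\mathbf 1\{s=x_j\}\Lambda$. This is a 1-certificate, and $M_{g,I}=0$ whenever $I$ contains a zero. So (5) gives $V_{\tau,1}\le\sigma_\tau$ for all $\tau$, and $D_2\le1+k/8\le k/4$ whp.

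*Step 2: the signal columns.* Now assume $\mathcal H_1$. Take $q,E$ from Lemma 2 with $\gamma=0$, and let $\tau=\lceil\sqrt{2q\log n}\rceil$.

The function $y\mapsto\mathbf E\psi(\xi+y)$ vanishes at 0. Since $B\to\infty$, its derivative $\mathbf E[\xi\psi(\xi+y)]$ and the variance of $\psi(\xi+y)$ both tend to 1, uniformly for $|y|\le1$. The summands of $x_j$ are bounded by $\eta=n^{-a/2+o(1)}$. So for a signal column and fixed $z$,

$$\log\mathbf Ee^{z\sqrt{\log n}\,x_j}=\big(z\sqrt{2r}+z^2/2+o(1)\big)\log n .$$

The same holds for $x^\circ$ with $r=0$. As $w=o(\sqrt{\log n})$, the Gärtner–Ellis theorem and binomial concentration give

$$\mathbf EW(x^\circ)=n^{-q+o(1)},\qquad N_*:=\#\{j\in J:x_j\ge\tau+1+w\}=n^{E+o(1)}\ \text{ whp}.\tag{6}$$

*Step 3: polynomial inequalities.* Define

$$H_s(z)=\sum_{l=0}^L\frac{h^{(l)}(s)}{l!}(z-s)^l,\qquad P_s^\pm(z)=H_s(z)\pm C_0W(s)(z-s)^L,$$

where $C_0=\int|h_0^{(L+1)}|/L!$. We claim that, for every real $z$,

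$$P_s^+(z)\ge P_x^-(z)\ \text{ if }|s-x|\le w,\qquad P_s^+(z)\ge\mathbf 1\{s\ge\tau+1\}.\tag{7}$$

Indeed, $\partial_sH_s(z)=h^{(L+1)}(s)(z-s)^L/L!$, so

$$|H_s(z)-H_x(z)|\le C_0\max\{(z-s)^L,(z-x)^L\}.\tag{8}$$

This proves the first claim when $W(s)=W(x)=1$. Otherwise both $s$ and $x$ lie below $\tau$, so $H_s=H_x=0$ and the claim is immediate. For the second claim, $P_s^+=0$ if $W(s)=0$. If $W(s)=1$, then (8) with $x=z$ gives $P_s^+(z)\ge h(z)\ge0$. If $s\ge\tau+1$, then $H_s=1$.

A nonnegative univariate polynomial of degree at most $L$ is a sum of squares of polynomials of degree at most $L/2$. By (C1), we may therefore substitute $z=z_j(v):=\sum_i(1-v_i)Z_{ij}$ in (7) and apply $\Lambda_{j,s}$ to both sides.

*Step 4: no certificate is good.* Take a $k$-certificate attaining $V=V_{\tau,k}$, and put

$$\Sigma=\sum_{j,s}\Lambda_{j,s}\big(P_s^+(z_j)\big),\qquad c^\pm=\mathbf E\,\Lambda\big(P_{x^\circ}^\pm(z^\circ)\big),$$

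where $z^\circ=\sum_i(1-v_i)Z_i^\circ$. Since $s-z_j=\zeta_0^{j,s}$ and $k\eta\le w$, the bounds on $M_{g,I}$ for tuples of zeros give

$$\Sigma\le nc^++Cw^LV.\tag{9}$$

By (C2) and the second part of (7), the columns in $J$ contribute at least $N_*$ to $\Sigma$. By the first part, each other column contributes at least $\Lambda(P_{x_j}^-(z_j))$. Expand the powers of $x_j-z_j=\sum_iv_iZ_{ij}$ and use (5) and (C3). This gives

$$\Sigma\ge N_*+(n-|J|)c^--Cw^L\sigma_\tau.\tag{10}$$

Condition (C3) also gives $|c^-|\le Cw^L\mathbf EW(x^\circ)$. Since $\Lambda$ is nonnegative on squares and $W\le1$,

$$c^+-c^-\le2C_0\,\mathbf E\,\Lambda\Big(\Big(\sum_iv_iZ_i^\circ\Big)^L\Big)=2C_0\sum_{I\in[m]^L}\Lambda(v_I)\,\mathbf EZ_I^\circ .$$

The $Z_i^\circ$ are independent and centered, so only tuples with at most $L/2$ distinct indices contribute. Group them by their pattern of equal indices and use $v_i^2=v_i$. Then (C3) yields

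$$n(c^+-c^-)\le Cn(k\eta^2)^{L/2}\le n^{1-aL/4+o(1)}\to0 .$$

Combining this with (9) and (10),

$$N_*\le Cw^L\big(V+\sigma_\tau+|J|\,\mathbf EW(x^\circ)\big)+o(1).$$

By (6) and $\beta>1/2$, the last two terms in parentheses are at most $n^{(1-q)/2+o(1)}$ whp. Also $w^L=n^{o(1)}$ and $E>(1-q)/2$. Hence $V\ge8\sigma_\tau$ whp. By monotonicity in $u$, $D_2=k$ whp, and Lemma 1(ii) applies. □

### Proof of Theorem 3

Suppose a polynomial-time private test, with rejection probability $\phi$, has vanishing risk. We first use it to distinguish an $m\times n$ matrix of fair bits from one with a block of ones on $R\times J$. Here $J$ is as in $\mathcal H_1$, $R$ is independent of $J$, and $K=\mathbf E|R|$.

Let $\kappa=1/(4\sqrt{\log(mn)})$. Suppose that, for some $\omega\to\infty$,

$$d:=\Big\lfloor\frac1{\omega\nu K}\Big\rfloor\ge3,\qquad\mu^2\le\frac{\kappa^2tK}{8\omega\sqrt m}.\tag{11}$$

*Step 1: bits to Gaussians.* We use a rejection kernel, as in [19], [20]. Draw $\xi\sim N(0,1)$ and put $\pi(\xi)=\min\{1,e^{\kappa\xi-\kappa^2/2}/2\}$. Accept $\xi$ with probability $\pi(\xi)$ if the bit is 1, and with probability $1-\pi(\xi)$ if it is 0. Repeat until acceptance, returning 0 after $n$ failures.

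The truncation removes mass $\mathbf E(e^{\kappa\xi-\kappa^2/2}-2)_+\le(mn)^{-3}$ for large $n$. So a 1 is sent to $N(\kappa,1)$ and a fair bit to $N(0,1)$, each within total variation $O((mn)^{-3})$. Apply this to every entry. Up to total variation $o(1)$, the resulting matrix $G$ is standard Gaussian, with added mean $\kappa\mathbf 1_R\mathbf 1_J^\top$ in the planted case.

*Step 2: mixing the rows.* For all $m$ and $d\ge3$, there is a sum $H$ of $d$ permutation matrices of order $m$ with $\|H-(d/m)\mathbf 1\mathbf 1^\top\|_{\rm op}\le2\sqrt{d-1}$ [21]. It can be found in time polynomial in $m$ and $d$ [22]. Put

$$M=\frac{\mu\sqrt m}{\kappa dK}\Big(\frac dm\mathbf 1\mathbf 1^\top-H\Big).$$

By (11), $\|M\|_{\rm op}^2\le4\mu^2m/(\kappa^2K^2d)\le1$. With $G'$ an independent standard Gaussian matrix, run the test on

$$Y^*=MG+(I_m-MM^\top)^{1/2}G'.$$

In the unplanted case, $Y^*$ follows $\mathcal H_0$. In the planted case, given $R$ and $J$, it has standard Gaussian noise and mean $\kappa M\mathbf 1_R\mathbf 1_J^\top$. The vector $H\mathbf 1_R$ has at most $d|R|$ nonzero entries. Every other row of $Y^*$ has mean $(|R|/K)\mu\mathbf 1_J/\sqrt m$.

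Couple $Y^*$ row by row with a sample from $\mathcal H_1$ having the same $J$. Each of those other rows can be made to disagree with probability at most $\big||R|/K-1\big|\,\mu\sqrt{|J|/m}$. By Lemma 1(i),

$$|\mathbf E\phi(Y^*)-\mathbf E_1\phi|\le\frac1\omega+\nu\mu\sqrt{mn\lambda}\ \mathbf E\Big|\frac{|R|}K-1\Big|.\tag{12}$$

The planted problem is thus solved with vanishing risk if (11) holds and the last term of (12) tends to 0.

To obtain suitable inputs we use two total variation bounds. Drawing $l$ balls without replacement from a two-color urn of size $N$ is within $4l/N$ of drawing with replacement [23]. Also, $\mathrm{Bin}(N,p)$ is within $p$ of $\mathrm{Poisson}(Np)$ [24].

*Case (i).* Let $\omega=\min\{\log n,(t/(\mu^2\log n))^{1/3}\}$ and $K=\lfloor\sqrt m/\omega\rfloor$. Then $d\ge\lfloor t\rfloor\to\infty$. The upper bound on $\mu^2$ in (11) is at least $\omega\mu^2/C$, so (11) holds for large $n$.

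Start from a BPC instance with $N_1=m$, $K_1=K$, $N_2=n\lceil\log n\rceil$ and $K_2=\lfloor\lambda N_2\rfloor=o(\sqrt{N_2})$. Keep the first $n$ columns. By the urn bound, the law of their planted set is within $O(n/N_2)=o(1)$ of the law of $J$. Since $|R|=K$, the last term of (12) is zero. This contradicts BPC.

*Case (ii).* Let $s=n\lambda$ and $\chi=|1-\beta-a/2|$. Fix $0<c<\min\{2\beta-1,\gamma-\chi-2\alpha\}$, and put $V=\lceil s^2n^c\rceil$, which is at most $n$ for large $n$. Start from a PC instance with $N=V\lceil\log n\rceil$ vertices and clique size $K_0=\lfloor s\lceil\log n\rceil\rfloor=o(\sqrt N)$.

Take the adjacency block between disjoint vertex sets of sizes $m'=\min(m,V)$ and $V$. Pad it to size $m\times n$ with fair bits, and permute its columns uniformly. Up to total variation $o(1)$, the selected vertices lie in the clique independently with probability $p=K_0/N$. Since $pV=s+o(1)$, both $\mathrm{Bin}(V,p)$ and $\mathrm{Bin}(n,\lambda)$ are within $o(1)$ of $\mathrm{Poisson}(s)$.

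So the input has the required form up to $o(1)$, with $|R|\sim\mathrm{Bin}(m',p)$ and

$$n^{-\chi-c-o(1)}\le K/\sqrt m\le1 .$$

Thus (11) holds with $\omega=\log n$. Since $\mathrm{Var}|R|\le K$, the square of the last term of (12) is at most

$$\nu^2\mu^2ms/K\le\nu s\le n^{\chi-\gamma+o(1)}\to0 .$$

This contradicts PC. □

### Proof of Theorem 4

The point $u=\mathbf 1$, $S=mI_{n+1}$ is always feasible. If row $i$ changes, replace $u_i$ by 1 and add the old term $(1-u_i)\tilde Y_i\tilde Y_i^\top$ to $S$. This preserves (2) and raises the objective by at most 1. Hence $D_3$ has sensitivity at most 1.

The program is bounded and is strictly feasible near the point above, so the ellipsoid method applies. For finite precision, first round the entries of $Y$ to multiples of $(mn)^{-2}$. This affects neither the sensitivity nor the estimates below.

Under $\mathcal H_0$, Bernstein's inequality and a union bound show that $u=0$, $S=0$ is feasible whp. So $D_3=0$ whp.

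Under $\mathcal H_1$, let $s=|J|$, so that $s\ge n\lambda/2$ whp. Let $e=(0,\mathbf 1_J/\sqrt s)$. Given $J$, we have $e^\top\tilde Y_i=\zeta+\xi_i$, where $\zeta=\mu\sqrt{s/m}$ and the $\xi_i$ are independent standard normals. Whp,

$$\sum_i\xi_i\ge-A,\qquad\sum_i\xi_i^2\ge m-A,\qquad\max_i|\xi_i|\le\log n .$$

Suppose $(u,S)$ is feasible with $\sum_iu_i\le k$, and put $A'=A+k\log n$. For large $n$ we have $k\le m/2$ and $k/\sqrt m\le2\bar t\log n$. The assumption on $\mu$ gives $m\zeta\ge4(A'+\sqrt sA)$. Therefore

$$\sum_i(1-u_i)(\zeta+\xi_i)\ge\frac{m\zeta}2-A',\qquad\sum_i(1-u_i)(\zeta+\xi_i)^2\ge m-A-k\log^2n .$$

As $\|e\|_1=\sqrt s$, constraint (2) implies

$$|(Se)_0|\ge m\zeta/4,\qquad e^\top Se\le2sA+k\log^2n .$$

Positive semidefiniteness gives $(Se)_0^2\le S_{00}\,e^\top Se\le k\,e^\top Se$. It follows that

$$\mu^2\le64\,\bar t\log^2n+64\,\bar t^{\,2}(\log^4n)/s,$$

which contradicts the assumption for large $n$. Thus $D_3>k$ whp, and Lemma 1(ii) applies. □

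### Proof of Proposition 1

Put $t_*=(t\sqrt{d_n})^{1/2}$ and $p=t_*/\sqrt m$, so that $p\to0$. Let $\chi_1,\dots,\chi_m$ be independent Bernoulli$(p)$ variables, and let $u_i=(1-\chi_i/p)/\sqrt m$. Let $Q$ be the law of $u\theta^\top+\xi$, with $\theta$ as in $\mathcal H_1$. Only rows with $\chi_i=1$ differ from a sample of $\mathcal H_1$. By Lemma 1(i), rejection probabilities differ by at most $\nu mp=t_*/t\to0$. This proves (i).

For (ii), the Hermite expansion for additive Gaussian models [18] gives

$$\sup_f\frac{(\mathbf E_Qf-\mathbf E_0f)^2}{\mathrm{Var}_0f}=\sum_{1\le d\le d_n}\frac{\mathbf E\langle u,u'\rangle^d\ \mathbf E\langle\theta,\theta'\rangle^d}{d!},$$

where primes denote independent copies. The terms $u_iu_i'$ are independent and centered. They are bounded by $t_*^{-2}$ and have total variance at most $t_*^{-2}$. Since $d_n=o(t_*^2)$, Bernstein's inequality gives $\mathbf E|\langle u,u'\rangle|^d\le(C\sqrt{d_n}/t_*)^d$ for $d\le d_n$.

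Also, $\langle\theta,\theta'\rangle=\mu^2l$ with probability at most $(n\lambda^2)^l$. The sum is therefore at most

$$\sum_{l\ge1}\exp\Big(-l\big[(2\beta-1)\log n-C\mu^2\sqrt{d_n}/t_*\big]\Big)\to0 .\qquad\square$$

## References

[1] N. Homer et al., "Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays," *PLoS Genetics*, 2008.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] Y. I. Ingster, "Minimax detection of a signal for $\ell_n^p$-balls," *Math. Methods Statist.*, 1998.

[4] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[5] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inf. Theory*, 2014.

[6] R. Zhang, "Detection of sparse mixtures with differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2024.

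[7] C. L. Canonne, G. Kamath, A. McMillan, J. Ullman, and L. Zakynthinou, "Private identity testing for high-dimensional distributions," *NeurIPS*, 2020.

[8] S. Narayanan, "Private high-dimensional hypothesis testing," *COLT*, 2022.

[9] E. K. H. Hung, "Minimax signal detection in regression under differential privacy," arXiv:2611.04064, 2026.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[11] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020; arXiv:2005.08099.

[12] K. Georgiev and S. B. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," *NeurIPS*, 2022.

[13] S. Chen, J. Ding, M. Majid, and W. McKelvie, "Computation-utility-privacy tradeoffs in Bayesian estimation," arXiv:2603.18254, 2026.

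[14] I. Kim, "Sharp minimax rates for smooth two-sample testing under central differential privacy," arXiv:2607.23974, 2026.

[15] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, "Robustness implies privacy in statistical estimation," *STOC*, 2023.

[16] S. Balakrishnan, S. S. Du, J. Li, and A. Singh, "Computationally efficient robust sparse estimation in high dimensions," *COLT*, 2017.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[19] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[20] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

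[21] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *FOCS*, 2015.

[22] M. B. Cohen, "Ramanujan graphs in polynomial time," *FOCS*, 2016.

[23] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 1980.

[24] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, 1984.
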